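\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gr}{gr}

\title{Local Equivalence of Hidden Markov Models to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perturbation of a hidden Markov model may be invisible to first order
and become visible at a higher order.
Hayashi studied the first-order problem.
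We solve the problem for every order at every irreducible parameter,
by giving a normal form for the invisible perturbations
and a number of observations that suffices to test invisibility.
At every positive parameter of the full model this number is the smallest possible,
and we find the exact exponent with which the observed distribution
controls the distance from the equivalence class.
The exponent is one plus the composition length of the part of the hidden system
that is neither reachable nor observable.
The first-order case corrects Hayashi's criterion at singular points.
Finally, when both of the compared models vary, we show that
the worst exponent for $d$ hidden states grows from $d$ to the order of $d^2$.
\end{abstract}

\section{Introduction}\label{s1}
The observations of a hidden Markov process do not determine its transition matrices.
Two parameters with the same observed process are called equivalent,
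and Ito, Amari and Kobayashi \cite{IAK} described this relation in terms of linear algebra.
Hayashi \cite{H} posed its local version for $\cY$-indexed transition matrices,
in which the output and the next hidden state are drawn jointly.
His main result \cite[Theorems 5 and 6]{H} has two parts.
One describes the tangent directions along which all observed distributions have zero derivative.
The other gives a finite number of observations that suffices to test this property.

For a minimal model the tangent space settles the local problem.
For a model with redundant states it does not.
A direction with zero derivative need not be tangent to the equivalence class,
and the change may first appear at a high order and only in a longer sequence of observations.
Such points occur whenever the number of hidden states is overestimated.
Hence, we ask three questions.
Which curves of parameters are invisible up to a given order?
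How many observations decide this?
How far from the equivalence class can a parameter be when its observed distribution is almost correct?

Earlier results answer only parts of these questions.
The theory of weighted automata \cite{Sch} shows that
exact equivalence of two $d$-state models is decided by $2d-1$ observations,
and $O(\log d)$ observations suffice for generic models \cite{HGKD}.
Neither result gives the optimal number at a specified singular point.
The {\L}ojasiewicz inequality \cite[Section 2.6]{BCR} and Greenberg's approximation theorem \cite{G}
show that the third question is governed by some finite exponent, without identifying it.
Quantitative recovery has been studied for two hidden states near independence \cite{AGN},
and recently for models with emission densities and split states \cite{PLRH}.
Those papers use other models and other measures of error.

In this paper, we answer the three questions for any number of hidden states and output symbols.
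The answers depend on the unreachable and unobservable part of Kalman's decomposition \cite{K},
through two lengths $\nu$ and $\ell$ of chains of subspaces.
The optimal number of observations exceeds the first-order one by exactly $\nu$,
and the optimal exponent is exactly $\ell+1$.
Our first-order case agrees with \cite{H} for minimal models,
and shows that both parts of that result have to be amended at some singular points
(Remark \ref{R1}).

We also consider two parameters that vary simultaneously.
For finite mixtures with $d$ components, the corresponding exponent is $2d-1$ \cite{HK}.
We show that for hidden Markov models it is quadratic in $d$.

Section \ref{s2} states the results, and Subsection \ref{s2-4} explains where they are proved.

\section{Summary of obtained results}\label{s2}
\subsection{Notations}
Let $\cY=\{0,\ldots,q-1\}$ with $q\ge2$, and let $u=(1,\ldots,1)$ be a row vector of length $d$.
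Following \cite{H}, a \emph{$\cY$-indexed transition matrix} is a family
$\vec W=(W_y)_{y\in\cY}$ of non-negative $d\times d$ matrices
whose sum $|\vec W|$ satisfies $u|\vec W|=u$.
We assume that $|\vec W|$ is irreducible.
We call $\vec W$ \emph{positive} when every entry of every $W_y$ is positive.
The initial distribution $P$ is either fixed (case F) or
the stationary distribution of $|\vec W|$ (case S).
Our statements cover both cases unless one is specified.

For a word $w=y_k\cdots y_1$ of length $|w|=k$, put $W_w:=W_{y_k}\cdots W_{y_1}$.
The distribution of $k$ observations is
\[
p_k[\vec W](w):=uW_wP ,
\]
and $p_j$ is a marginal of $p_k$ for $j\le k$.
The equivalence class $[\vec W]$ consists of the $\vec W'$ with $p_k[\vec W']=p_k[\vec W]$ for all $k$.

We define
\[
\cR_j:=\spn\{W_wP : |w|\le j\},\qquad \cO_j:=\spn\{uW_w : |w|\le j\},
\]
with $\cR_{-1}=0$ and $\cO_{-1}=0$.
Let $\cR$ and $\cO$ be the unions of these increasing sequences,
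and let $\rho$ and $\omega$ be the least integers with $\cR_\rho=\cR$ and $\cO_\omega=\cO$.
Put $\cK:=\{x\in\bR^d:\cO x=0\}$.
A subspace is called \emph{invariant} when every $W_y$ maps it into itself.
Both $\cR$ and $\cK$ are invariant.

Now, we consider chains of subspaces
\begin{equation}\label{chain}
\cR=U_0\subsetneq U_1\subsetneq\cdots\subsetneq U_n=\cR+\cK .
\end{equation}
Let $\ell$ be the largest $n$ for which all $U_i$ can be taken invariant,
that is, the composition length of $(\cR+\cK)/\cR$ over $\bR$.
Let $\nu$ be the largest $n$ for which they can be taken with
$W_yU_i\subset U_{i+1}$ for all $y$ and all $i<n$.
Thus $\ell\le\nu\le d-1$, and both vanish exactly when $\cK\subset\cR$. We set
\[
k^*:=\rho+\omega+\nu+1 .
\]

\subsection{Local equivalence to all orders}
A \emph{curve through $\vec W$} is a real analytic family $\vec W(t)$
with $\vec W(0)=\vec W$ and $u|\vec W(t)|=u$.
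Its initial vector $P(t)$ is $P$ in case F.
In case S it is the fixed vector of $|\vec W(t)|$ with $uP(t)=1$,
which is analytic because the eigenvalue $1$ is simple.
Analytic curves in the exponential families of \cite{H} are examples.
We do not require non-negativity for $t\neq 0$; it holds for small $t$ when $\vec W$ is positive.

\begin{theorem}\label{T1}
For a curve through $\vec W$ and an integer $N\ge1$, the following conditions are equivalent.
\begin{description}
\item[(A1)]
There exist invariant subspaces
$\cR\cap\cK\subset\cK_0\subset\cdots\subset\cK_{N-1}\subset\cK$
and a polynomial matrix $T(t)$ of degree less than $N$, with
$T(0)=I$, $uT(t)=u$ and $T(t)P=P(t)+O(t^N)$, such that the expansion
\[
T(t)^{-1}W_y(t)T(t)=W_y+\sum_{j\ge1}t^jB_{y,j}
\]
satisfies $B_{y,j}(\cR+\cK_i)\subset\cK_{i+j}$ whenever $i+j<N$.
\item[(A2)]
$p_k[\vec W(t)]=p_k[\vec W]+O(t^N)$ for every $k$.
\item[(A3)]
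$p_{k^*}[\vec W(t)]=p_{k^*}[\vec W]+O(t^N)$.
\end{description}
Moreover, there is a line through $\vec W$ on which $p_{k^*-1}$ is constant and $p_{k^*}$ is not.
Hence, $k^*$ is optimal at every positive $\vec W$.
\end{theorem}

The case $N=2$ is the problem of \cite{H}.
We write $B_y$ and $\dot P$ for the derivatives of $W_y(t)$ and $P(t)$ at $t=0$.

\begin{corollary}\label{C1}
For a curve through $\vec W$, the following conditions are equivalent.
\begin{description}
\item[(B1)] There exists a matrix $X$ with $uX=0$ and $XP=-\dot P$ such that
$(B_y-[W_y,X])\cR\subset\cK$ for all $y$.
\item[(B2)] The derivative of $p_k[\vec W(t)]$ at $t=0$ vanishes for every $k$.
\item[(B3)] This derivative vanishes for $k=\rho+\omega+1$.
\end{description}
When $\vec W$ is positive, no smaller $k$ works in {\bf (B3)}, and
in case S the space of all directions modulo those satisfying {\bf (B2)}
has dimension $(q-1)\dim\cO\,\dim\cR$.
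\end{corollary}

\subsection{Distance from equivalence}
The next theorem compares approximate equivalence with exact equivalence.

\begin{theorem}\label{T2}
{\rm (1)} Let $b\ge0$ be an integer.
If a curve $\vec W(t)$ satisfies {\bf (A3)} with $N>(\ell+1)b$,
then it agrees up to $O(t^{b+1})$ with a curve on which every $p_k$ is constant.

{\rm (2)} Let $\vec W$ be positive and $\alpha>0$. There is a constant $C$ such that
\begin{equation}\label{Loj}
\dist(\vec W',[\vec W])^{\alpha}\le C\,\|p_k[\vec W']-p_k[\vec W]\|
\end{equation}
for all $\vec W'$ in some neighborhood of $\vec W$
if and only if $k\ge k^*$ and $\alpha\ge\ell+1$.
\end{theorem}

In particular, the exponent never exceeds $d$, and Section \ref{s6} shows that $d$ occurs.
The constant in \eqref{Loj} depends on $\vec W$.
For a uniform statement, let $\cZ$ be the set of equivalent pairs.

\begin{theorem}\label{T3}
Consider case S with $d\ge2$.
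For every compact set $\Theta$ of positive $\cY$-indexed transition matrices,
there is a constant $C$ such that
\begin{equation}\label{Loj2}
\dist\big((\vec W,\vec W'),\cZ\big)^{d^2}\le C\,\|p_{2d-1}[\vec W]-p_{2d-1}[\vec W']\|
\qquad(\vec W,\vec W'\in\Theta).
\end{equation}
If $\Theta$ is a neighborhood of the point whose entries all equal $1/(qd)$,
then $d^2$ cannot be replaced by a number smaller than $d+\lfloor d^2/4\rfloor$,
whichever number of observations is used.
\end{theorem}

\subsection{Outline of remaining parts}\label{s2-4}
Section \ref{s3} prepares three lemmas.
Section \ref{s4} proves Theorem \ref{T1} and Corollary \ref{C1}, and compares them with \cite{H}.
Section \ref{s5} proves Theorem \ref{T2}, except for the necessity of $\alpha\ge\ell+1$,
which is shown in Appendix \ref{A1}.
Section \ref{s6} gives examples.
Section \ref{s7} constructs the pair that gives the lower bound in Theorem \ref{T3},
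and Appendix \ref{A2} proves \eqref{Loj2}.

\section{Preparations}\label{s3}
To compute up to $O(t^N)$, we use the ring $A:=\bR[t]/(t^N)$,
and write $U_A:=U\otimes A$ for a real vector space $U$.
Replacing $(W_y,P)$ by $(T^{-1}W_yT,T^{-1}P)$ with $uT=u$ changes no $p_k$.
We call this operation \emph{conjugation by $T$}.

Choose words of length at most $\rho$, starting with the empty word,
such that the vectors $W_wP$ form a basis of $\cR$. Let $R$ be the matrix with these columns.
Likewise, choose words of length at most $\omega$, starting with the empty word,
such that the vectors $uW_w$ form a basis of $\cO$. Let $Q$ be the matrix with these rows,
so that $\Ker Q=\cK$.
For another pair $(\vec W',P')$, let $R'$ and $Q'$ be the matrices made from the same words.

\begin{lemma}\label{L1}
Let $(\vec W',P')$ be either real and close to $(\vec W,P)$,
or defined over $A$ and congruent to $(\vec W,P)$ modulo $t$.
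If $Q'R'=QR$, then there is a matrix $T$ with $uT=u$ and $TP=P'$
such that conjugation by $T$ makes $R'=R$ and $Q'=Q$.
In the first case $\|T-I\|=O(\|R'-R\|+\|Q'-Q\|)$, and in the second case $T(0)=I$.
\end{lemma}

\begin{proof}
Take a left inverse $R^+$ of $R$ and a right inverse $Q^+$ of $Q$. Put
\[
T_1:=I+Q^+(Q'-Q),\qquad T_2:=I+(T_1R'-R)R^+,\qquad T:=T_1^{-1}T_2 .
\]
Then $QT_1=Q'$, $QT_2=Q$ and $T_2R=T_1R'$. So $Q'T=Q$ and $TR=R'$.
The first row and the first column of these relations are $uT=u$ and $TP=P'$.
\end{proof}

Over a field, an increasing sequence of spans of words stops because of dimension \cite{Sch}.
The next lemma gives a bound over $A$ that does not depend on $N$.

\begin{lemma}\label{L2}
Let $Z_y(t)$ be square matrices over $A$, and let $U_0\subset Y$ be real subspaces.
Define $L_0:=(U_0)_A$ and $L_{j+1}:=L_j+\sum_yZ_y(t)L_j$.
If $L_n\ne L_{n-1}$ and $L_n\subset Y_A$, then there are real subspaces
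$U_0\subsetneq U_1\subsetneq\cdots\subsetneq U_n\subset Y$
with $Z_y(0)U_j\subset U_{j+1}$ for all $y$ and all $j<n$.
\end{lemma}

\begin{proof}
For a submodule $L$ and $0\le a<N$, let $\gr_aL$ be the space of real vectors $x$
such that $t^ax$ is congruent to an element of $L$ modulo $t^{a+1}$.
This space increases with $a$ and with $L$.
By counting dimensions, two nested submodules agree modulo $t^a$
if and only if their spaces $\gr_0,\ldots,\gr_{a-1}$ agree.

We have $L_j\neq L_{j-1}$ for $1\le j\le n$, since equality would persist.
Let $a_j$ be the least $a$ with $\gr_aL_j\ne\gr_aL_{j-1}$, and put $a_0:=0$.
If $L_j$ and $L_{j-1}$ agree modulo $t^a$, then so do $L_{j+1}$ and $L_j$.
Hence $a_j\le a_{j+1}$.
Put $U_j:=\gr_{a_j}L_j\subset Y$. Then
\[
U_{j-1}\subset\gr_{a_j}L_{j-1}\subsetneq U_j,\qquad
Z_y(0)U_j\subset\gr_{a_j}L_{j+1}\subset U_{j+1}. \qedhere
\]
\end{proof}

The last lemma is the standard passage from curves to inequalities.

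\begin{lemma}\label{L3}
Let $f,g\ge0$ be continuous semialgebraic functions on a semialgebraic set $\Omega$,
and let $\alpha$ be a positive integer.
Suppose that $x_n\to x\in\Omega$ and $f(x_n)^\alpha>n\,g(x_n)$.
Then there are an integer $b\ge0$ and an analytic curve $x(t)$,
with $x(0)=x$ and $x(t)\in\Omega$ for small $t>0$, such that
$f(x(t))\asymp t^b$ and $g(x(t))=o(t^{\alpha b})$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
The point $(x,0)$ lies in the closure of the semialgebraic set
$\{(x',\epsilon)\in\Omega\times\bR:g(x')<\epsilon f(x')^\alpha\}$.
By the curve selection lemma \cite[Proposition 8.1.13]{BCR},
some analytic curve starts at this point and lies in the set for small $t>0$.
Along it, $f$ is positive, bounded and semialgebraic, so $f\asymp t^b$ with rational $b\ge0$.
Replacing $t$ by a power of $t$ makes $b$ an integer.
\end{proof}

Throughout the paper, we fix a decomposition
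\begin{equation}\label{dec}
\bR^d=\cR\oplus\cM\oplus\cC,\qquad \cM\subset\cK,\qquad \cR\oplus\cM=\cR+\cK .
\end{equation}

\section{Local equivalence}\label{s4}
\subsection{Equivalence of the three conditions}
The implication {\bf (A2)} $\Rightarrow$ {\bf (A3)} is immediate.

\medskip\noindent{\bf (A1)} $\Rightarrow$ {\bf (A2)}:\quad
We work over $A$ and conjugate by $T(t)$, so that the initial vector is $P$.
Put $\Lambda:=\sum_{i<N}t^i\cK_i$. For $x\in\cR$ and $\lambda\in\Lambda$, we have
\[
W_y(t)(x+\lambda)-W_yx=W_y\lambda+\sum_{j\ge1}t^jB_{y,j}(x+\lambda)\in\Lambda .
\]
By induction, $W_w(t)P-W_wP\in\Lambda$ for every word $w$. Since $u\Lambda=0$, we obtain {\bf (A2)}.

\medskip\noindent{\bf (A3)} $\Rightarrow$ {\bf (A1)}:\quad
Again we work over $A$.

\noindent{\it Step 1:}\quad
The entries of $Q(t)R(t)$ are probabilities of words of length at most $\rho+\omega$.
So Lemma \ref{L1} applies, and we may assume $P(t)=P$, $R(t)=R$ and $Q(t)=Q$.
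For $|w|\le k^*-\omega$, Condition {\bf (A3)} gives
$QW_w(t)P=Q(t)W_w(t)P=QW_wP$. That is,
\begin{equation}\label{modK}
W_w(t)P-W_wP\in\cK_A\qquad(|w|\le\rho+\nu+1).
\end{equation}

\noindent{\it Step 2:}\quad
Put $L_0:=\cR_A$ and $L_{j+1}:=L_j+\sum_yW_y(t)L_j$.
Since $R(t)=R$, the module $L_j$ is spanned by vectors $W_w(t)P$ with $|w|\le\rho+j$.
Thus \eqref{modK} implies $L_{\nu+1}\subset(\cR+\cK)_A$.
If $L_{\nu+1}\ne L_\nu$, then Lemma \ref{L2} gives a chain of length $\nu+1$.
After its last member is enlarged to $\cR+\cK$, this chain contradicts the definition of $\nu$.
Hence, $L:=L_\nu$ satisfies
\begin{equation}\label{Lprop}
W_y(t)L\subset L,\qquad (W_y(t)-W_y)L\subset\cK_A .
\end{equation}
The second inclusion follows from \eqref{modK} for the words $w$ and $yw$,
together with the invariance of $\cK$.

\noindent{\it Step 3:}\quad
By \eqref{dec}, $L=\cR_A\oplus L'$ with $L'\subset\cM_A$.
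The theory of elementary divisors gives a basis $f_n(t)$ of $\cM_A$ and integers $0\le a_n\le N$
with $L'=\sum_nA\,t^{a_n}f_n(t)$.
Let $T'$ send $f_n(0)$ to $f_n(t)$ and be the identity on $\cR\oplus\cC$.
Then $T'(0)=I$, $T'P=P$, and $T'$ is the identity modulo $\cK_A$; in particular $uT'=u$.
So we may conjugate by $T'$ and replace $L$ by $T'^{-1}L$ without losing \eqref{Lprop}.
After this change,
\[
L=\sum_{i<N}t^i(\cR+\cK_i),\qquad \cK_i:=(\cR\cap\cK)+\spn\{f_n(0):a_n\le i\},
\]
and $(\cR+\cK_i)\cap\cK=\cK_i$.

Apply \eqref{Lprop} to $t^ix$ with $x\in\cR+\cK_i$.
The coefficient of $t^i$ shows that $\cR+\cK_i$ is invariant, and hence so is $\cK_i$.
For $j\ge1$ and $i+j<N$, the coefficient of $t^{i+j}$ shows that
$B_{y,j}x\in(\cR+\cK_{i+j})\cap\cK=\cK_{i+j}$.
The product of the two conjugating matrices, represented by a polynomial of degree less than $N$,
is the required $T(t)$. \qed

\subsection{Optimality of the number of observations}\label{s4-2}
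By the definitions of $\rho$ and $\omega$, there are a row vector $\varphi_0$ and a column vector $\xi_*$ with
\begin{equation}\label{ends}
\varphi_0\cR_{\rho-1}=0,\quad \varphi_0\cR\ne0,\qquad
\cO_{\omega-1}\xi_*=0,\quad \xi_*\notin\cK .
\end{equation}
Take a chain \eqref{chain} of length $\nu$ with $W_yU_i\subset U_{i+1}$.
For $1\le i\le\nu$, choose $\xi_i\in(\cK\cap U_i)\setminus U_{i-1}$ and a row vector $\varphi_i$
with $\varphi_iU_{i-1}=0$ and $\varphi_i\xi_i=1$.
With $\xi_{\nu+1}:=\xi_*$, we define
\[
B:=\sum_{i=0}^{\nu}\xi_{i+1}\varphi_i,\qquad W_0(t):=W_0+tB,\qquad W_1(t):=W_1-tB,
\]
and leave the other $W_y$ unchanged. Then $|\vec W(t)|$ and $P(t)$ are constant.

Consider a word $w=w_3w_2w_1$ with $|w_1|=\rho$ and $|w_3|=\omega$.
Since $B\cR_{\rho-1}=0$ and $\cO_{\omega-1}B=0$, its probability is
\[
uW_{w_3}\,W_{w_2}(t)\,x,\qquad x:=W_{w_1}P\in\cR .
\]
For $i<\nu$, we have $BU_i\subset\cK\cap U_{i+1}$ and $W_y(\cK\cap U_i)\subset\cK\cap U_{i+1}$.
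By induction, $W_{w_2}(t)x-W_{w_2}x\in\cK\cap U_i$ when $|w_2|=i\le\nu$.
Taking $i=\nu$, we find that $p_{k^*-1}$ is constant.

Next, let $w_2$ consist of $\nu+1$ letters $0$.
We have $Bx=(\varphi_0x)\xi_1$ and $B\xi_i-\xi_{i+1}\in\spn\{\xi_1,\ldots,\xi_i\}$ for $1\le i\le\nu$.
So the coefficient of $t^{\nu+1}$ in the probability of $w$ is
\[
uW_{w_3}B^{\nu+1}x=(uW_{w_3}\xi_*)(\varphi_0W_{w_1}P).
\]
By \eqref{ends}, this is non-zero for suitable $w_1$ and $w_3$.
Thus $p_{k^*}$ is not constant, which completes the proof of Theorem \ref{T1}. \qed

\subsection{First order}
\begin{proof}[Proof of Corollary \ref{C1}]
For $N=2$, write $T(t)=I-tX$, so that $B_{y,1}=B_y-[W_y,X]$.
The inclusion in {\bf (A1)} is weakest for $\cK_0=\cR\cap\cK$ and $\cK_1=\cK$,
and then it is the inclusion in {\bf (B1)}.
Hence {\bf (B1)} $\Leftrightarrow$ {\bf (B2)} $\Rightarrow$ {\bf (B3)}.
Under {\bf (B3)}, Step 1 above gives \eqref{modK} for $|w|\le\rho+1$.
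Together with $R(t)=R$, this yields $B_{y,1}\cR\subset\cK$, which is {\bf (B1)}.
For the direction $B_0=-B_1=\xi_*\varphi_0$, with the other $B_y$ zero,
\eqref{ends} shows that $p_{\rho+\omega}$ has zero derivative and $p_{\rho+\omega+1}$ does not.

Finally, consider case S, and put $o:=\dim\cO$ and $r:=\dim\cR$.
Subtracting $[W_y,X]$ with $X=-\dot Pu$, we may assume $\dot P=0$.
The constraints on a direction are then $u\sum_yB_y=0$ and $\sum_yB_yP=0$.
So the induced families of maps $\cR\to\bR^d/\cK$ form a space of dimension $(q-1)or+(o-1)(r-1)$.
The maps $X:\cR\to\bR^d/\cK$ with $uX=0$ and $XP=0$ form a space of dimension $(o-1)(r-1)$.
On this space $X\mapsto([W_y,X])_y$ is injective,
because a map that intertwines all $W_y$ and kills $P$ kills $\cR$.
Hence, the quotient has dimension $(q-1)or$.
\end{proof}

\begin{remark}\label{R1}
The criterion in \cite[Theorems 5 and 6]{H} requires $B_y-[W_y,X]$ to map $\cR+\cK$ into $\cK$,
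whereas {\bf (B1)} requires this only on $\cR$.
Also, \cite{H} measures the growth of $\cR_j$ modulo $\cK$.
Neither difference matters when $\cK=0$. The following examples show that both matter in general.
Let $P$ be uniform.

First, take $W_y=Pu/q$ with $d\ge 2$, and $B_0=-B_1=P\varphi$ with $\varphi\ne0$ and $\varphi P=0$.
The observed process is constant along this line.
However, at this point every direction allowed by the criterion of \cite{H} satisfies $uB_y=0$,
while $uB_0=\varphi$.

Second, let $q=2$, and choose $J$ with $uJ=0$ such that $P,JP,\ldots,J^{d-1}P$ is a basis.
For small $\epsilon>0$, take $W_y=(Pu+(-1)^y\epsilon J)/2$.
Then $\cK=\Ker u$, so the number of observations given in \cite{H} is at most $3$.
Since $\rho=d-1$ and $\omega=0$, Corollary \ref{C1} shows that $d$ observations are necessary.
\end{remark}

\section{Approximation by equivalent matrices}\label{s5}
\begin{proof}[Proof of Theorem \ref{T2} (1)]
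Take $T(t)$ and $\cK_0,\ldots,\cK_{N-1}$ from {\bf (A1)}.
These $N$ nested subspaces take at most $\ell+1$ different values.
Since $N>(\ell+1)b$, there is an index $i$ with $\cK_i=\cK_{i+b}=:\cK'$. Hence,
\begin{equation}\label{flat}
B_{y,j}(\cR+\cK')\subset\cK'\qquad(1\le j\le b).
\end{equation}
Put $\hat W_y(t):=W_y+\sum_{j=1}^bt^jB_{y,j}$.
By \eqref{flat} and induction, $\hat W_w(t)P-W_wP\in\cK'$ for every $w$ and every real $t$.
So $u\hat W_w(t)P=uW_wP$.

It remains to check the normalizations.
We have $u\sum_yB_{y,j}=0$ for all $j$.
In case S, the relation $T(t)P=P(t)+O(t^N)$ also gives $\sum_yB_{y,j}P=0$ for $j<N$.
In case F, it gives $T(t)P=P$, because $T$ has degree less than $N$.
Thus $T(t)\hat W_y(t)T(t)^{-1}$ is a curve through $\vec W$ whose initial vector is $T(t)P$.
It has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} (2)]
For sufficiency, we need only treat $k=k^*$ and $\alpha=\ell+1$.
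The class $[\vec W]$ is semialgebraic, since finitely many of its defining equations suffice.
If \eqref{Loj} fails in every neighborhood, Lemma \ref{L3} gives a curve through $\vec W$ with
\[
\dist(\vec W(t),[\vec W])\asymp t^b,\qquad
p_{k^*}[\vec W(t)]-p_{k^*}[\vec W]=o(t^{(\ell+1)b}).
\]
By analyticity, {\bf (A3)} holds with $N=(\ell+1)b+1$.
The curve given by part (1) is positive for small $t$, so it lies in $[\vec W]$.
Then the distance is $O(t^{b+1})$, a contradiction.

The line of Subsection \ref{s4-2} shows that $k\ge k^*$ is necessary.
Appendix \ref{A1} shows that $\alpha\ge\ell+1$ is necessary.
\end{proof}

The same argument identifies the invisible directions that come from exact equivalence.

\begin{corollary}\label{C2}
A direction $(B_y)$ is the velocity of a curve on which every $p_k$ is constant if and only if
\[
(B_y-[W_y,X])(\cR+\cK')\subset\cK'\qquad(y\in\cY)
\]
for some $X$ with $uX=0$ and $XP=-\dot P$, and some invariant $\cK'$ with $\cR\cap\cK\subset\cK'\subset\cK$.
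\end{corollary}

\begin{proof}
Necessity is \eqref{flat} with $b=1$ and $N=\ell+2$.
For sufficiency, use the construction following \eqref{flat}
with $b=1$, $T(t)=I-tX$ and $B_{y,1}=B_y-[W_y,X]$.
\end{proof}

Thus these velocities form a union of linear spaces indexed by $\cK'$.
The inclusion used in \cite{H} is the one for $\cK'=\cK$.

\begin{remark}
A long interval on which $\cK_i$ is constant corresponds to a gap between
singular values of the matrix with columns $W_w(t)P(t)$.
Boley and Lu \cite{BL} used such gaps to bound the distance of a linear system from uncontrollability.
The additional point here is that each relevant gap produces an invariant subspace
between $\cR$ and $\cR+\cK$, so that at most $\ell+1$ gaps share the order $N$.
\end{remark}

\section{Examples}\label{s6}
\subsection{Two-hidden-state case}
Let $d=2$ and let $\vec W$ be positive. In case S our results give the following table.
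The second column is the dimension in Corollary \ref{C1}.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$(\dim\cR,\dim\cO)$ & dimension & $\rho+\omega+1$ & $k^*$ & $\ell+1$\\ \hline
$(2,2)$ & $4(q-1)$ & $3$ & $3$ & $1$\\
$(2,1)$ or $(1,2)$ & $2(q-1)$ & $2$ & $2$ & $1$\\
$(1,1)$ & $q-1$ & $1$ & $2$ & $2$
\end{tabular}
\end{center}
Only in the last row is the first order insufficient.

\subsection{Independent observations}
Let $P$ be uniform and $W_y=Pu/q+J_y$, where the $J_y$ are small, $uJ_y=0$ and $J_yP=0$.
All these points give independent uniform observations, and $\rho=\omega=0$.
The space $(\cR+\cK)/\cR$ is $\Ker u$, on which $W_y$ acts as the arbitrary small matrix $J_y$.
For $J_y=0$ we have $\ell=\nu=d-1$.
So one observation decides the first order, whereas $k^*=d$ and the exponent is $d$.
For $d=3$ and $J_0$ a small multiple of a rotation of $\Ker u$ by a right angle,
we have $\ell=1$ and $\nu=2$.
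Hence, the two lengths can differ, and the exponent is not constant on an equivalence class.

\section{Two varying matrices}\label{s7}
This section proves the lower bound in Theorem \ref{T3}.
The idea is to let each of two models, in turn, prevent the removal of the next state.

Put $h:=d-1$. We use a basis in which $e_0$ is the uniform distribution and $e_1,\ldots,e_h\in\Ker u$.
Fix a small $\epsilon>0$, and let $S:=\mathrm{diag}(1,\epsilon,2\epsilon,\ldots,h\epsilon)$.
We describe two matrices $Z$ and $Z'$ as weighted graphs on $\{0,\ldots,h\}$,
where the weight of $i\to j$ is the $(j,i)$ entry.
For $1\le n\le h$, the weights are as follows.
\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{$n$ odd} & \multicolumn{2}{c}{$n$ even}\\
edge & $Z$ & $Z'$ & $Z$ & $Z'$\\ \hline
$n-1\to n$ & $t$ & $t^{n+1}$ & $t^{n+1}$ & $t$\\
$n\to\max(n-2,0)$ & $t$ & $1$ & $1$ & $t$
\end{tabular}
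\end{center}
In addition, $Z$ has a loop of weight $t$ at $h$. All other entries are zero.
Define $W_0:=S/q+\epsilon Z$, $W_1:=S/q-\epsilon Z$ and $W_y:=S/q$ for $y\ge2$,
and define $\vec W'$ from $Z'$ in the same way.
For small $\epsilon$ and $0<t\le1$, both lie in $\Theta$ and have stationary distribution $e_0$.

\medskip\noindent{\it Step 1:}\quad
We show that $p_k[\vec W]-p_k[\vec W']=O(t^{d+\lfloor d^2/4\rfloor})$ for every $k$.
The probability of a word is a linear combination of the weights of closed walks from $0$,
with the same constant coefficients in both models.
Put $\phi_n:=(-1)^{n+1}\lceil n/2\rceil$.
For each edge $i\to j$ in the table, the weight in $Z'$ is $t^{\phi_j-\phi_i}$ times the weight in $Z$.
So a closed walk that avoids the loop has the same weight in both graphs.

A closed walk from $0$ that uses the loop contains every edge $n-1\to n$.
After its loops are deleted, we may compute its weight in either graph.
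In one of them, the exponents of these edges add up to
$h+(h+(h-2)+(h-4)+\cdots)=h+\lfloor d^2/4\rfloor$, where the inner sum runs over positive terms.
The loop contributes one more factor $t$, which proves the claim.

\medskip\noindent{\it Step 2:}\quad
We show that $\dist((\vec W,\vec W'),\cZ)\ge ct$ for some $c>0$ and all small $t$.
Otherwise, along a sequence $t\to0$, there are equivalent pairs within $o(t)$.
For the first member $(\tilde W_y)$ of such a pair, put
$\tilde S:=\sum_y\tilde W_y$ and $\tilde Z:=(\tilde W_0-\tilde W_1)/(2\epsilon)$.
Define $\tilde S'$ and $\tilde Z'$ from the second member.
Since $S$ has distinct eigenvalues, conjugations by matrices $I+o(t)$ make $\tilde S$ and $\tilde S'$ diagonal.
We still have $\tilde Z=Z+o(t)$ and $\tilde Z'=Z'+o(t)$.

By interpolation, the projection onto each $e_i$ equals $g_i(\tilde S)$ and $g_i(\tilde S')$
for one polynomial $g_i$.
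Hence, equivalence implies that every closed walk from $0$ has the same weight in $\tilde Z$ and $\tilde Z'$.
In particular, the set $\Sigma$ of vertices on such walks of non-zero weight is common to both graphs,
and it contains $0$.
Suppose that $0,\ldots,n-1\in\Sigma$.
In one of the two graphs, the edges $n-1\to n$ and $n\to\max(n-2,0)$ both have weight $t+o(t)\neq0$.
So $n\in\Sigma$. By induction, $h\in\Sigma$.
Inserting a loop at $h$ into a closed walk of non-zero weight,
we find that $\tilde Z$ and $\tilde Z'$ have the same $(h,h)$ entry.
But these entries differ by $t+o(t)$, a contradiction.

Steps 1 and 2 give the lower bound in Theorem \ref{T3}. \qed

\section{Conclusion}
In Section \ref{s4}, we have characterized the curves that are invisible to any given order,
and have shown that $\rho+\omega+\nu+1$ observations decide this property.
In Section \ref{s5}, we have derived that the observed distribution controls
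the distance from the equivalence class with exponent $\ell+1$.
Both numbers are exact at every positive point of the full model.

Two problems remain.
First, Theorem \ref{T3} determines the uniform exponent only up to a factor of four.
We do not know its value between $d+\lfloor d^2/4\rfloor$ and $d^2$.
Second, the equivalences in Theorem \ref{T1} and Corollary \ref{C1} apply to curves in any submodel,
including models with prescribed zeros and the conditionally independent model.
However, our approximating curves and our extremal lines may leave the submodel.
The optimal numbers within these submodels are not determined here.

\appendix
\section{Necessity of $\alpha\ge\ell+1$ in Theorem \ref{T2}}\label{A1}
When $\ell=0$, take a line on which $p_{k^*}$ has non-zero derivative.
Along it, both the distance and the norm in \eqref{Loj} are of order $t$, so $\alpha\ge1$.

Now let $\ell\ge1$, and take an invariant chain \eqref{chain} of length $\ell$.
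It suffices to find points of $[\vec W]$ arbitrarily close to $\vec W$,
and a line through each of them on which every $p_k$ changes by $O(t^{\ell+1})$
while the distance from $[\vec W]$ is at least $ct$.
Let $\pi$ be the projection onto $\cM$ in \eqref{dec}, and write $\bar Z:=\pi Z|_{\cM}$ for a matrix $Z$.

\medskip\noindent{\it Step 1:}\quad
Choose a matrix $E$ that vanishes on $\cR\oplus\cC$, preserves each $U_i\cap\cM$,
and acts on $U_i/U_{i-1}$ as the scalar $i$.
Replace $(W_0,W_1)$ by $(W_0+\epsilon E,W_1-\epsilon E)$.
Since $E\cR=0$ and $\cO E=0$, no vector $W_wP$ or $uW_w$ changes.
The $U_i$ remain invariant, and the quotients $U_i/U_{i-1}$ still have no proper non-zero invariant subspace.
For small $\epsilon\ne0$, the spectra of the new $W_0$ on these quotients are pairwise disjoint.
So we may assume this property from the start.

Then $\cM=\cM^1\oplus\cdots\oplus\cM^\ell$, where $\cM^i$ is the spectral subspace of $\bar W_0$
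belonging to the $i$-th quotient, and $U_i=\cR\oplus\cM^1\oplus\cdots\oplus\cM^i$.
Let $\bar U\subset\cM$ be invariant under all $\bar W_y$.
It is the sum of the spaces $\bar U\cap\cM^i$.
Each of these maps isomorphically onto the image of $\bar U\cap U_i$ in $U_i/U_{i-1}$, which is invariant.
Hence, $\bar U$ is a sum of some of the $\cM^i$.

\medskip\noindent{\it Step 2:}\quad
Choose $\varphi_0$ and $\xi_*$ as in \eqref{ends}, with $\varphi_0\cM=0$ and $\pi\xi_*=0$.
This is possible because $\cM\cap\cR=0$ and $\cM\subset\cK$.
For $1\le i\le\ell$, choose $\xi_i\in\cM^i$ and a row vector $\varphi_i$ with $\varphi_i\xi_i=1$
that vanishes on $\cR\oplus\cC$ and on the other $\cM^j$. Put
\[
B_0:=\xi_1\varphi_0+\xi_*\varphi_\ell,\qquad
B_1:=-B_0+\sum_{i=1}^{\ell-1}\xi_{i+1}\varphi_i,\qquad B_y:=0\quad(y\ge2).
\]
We have $u\sum_yB_y=0$ and $\sum_yB_yP=0$.
So $W_y(t):=W_y+tB_y$ is a curve with $P(t)=P$.
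By \eqref{ends}, it also satisfies $R(t)=R$ and $Q(t)=Q$.
Since $B_yU_i\subset\cK\cap U_{i+1}$ for $i<\ell$,
Condition {\bf (A1)} holds with $N=\ell+1$, $T=I$ and $\cK_i=\cK\cap U_i$.
Thus every $p_k$ changes by $O(t^{\ell+1})$.

\medskip\noindent{\it Step 3:}\quad
Suppose that there are $t_n\downarrow0$ and $\vec W^n\in[\vec W]$ with $W^n_y=W_y+t_nB_y+o(t_n)$.
By Lemma \ref{L1}, after conjugation by $I+o(t_n)$ we may assume
that $\vec W^n$ has the same $P$, $R$ and $Q$ as $\vec W$.
Equivalence then gives $W^n_wP-W_wP\in\cK$ for every word $w$.
Hence, the span $U^n$ of the vectors $W^n_wP$ satisfies
\[
\cR\subset U^n\subset\cR+\cK,\qquad (W^n_y-W_y)\cR\subset U^n,\qquad (W^n_y-W_y)U^n\subset\cK .
\]
Write $U^n=\cR\oplus\bar U^n$ with $\bar U^n\subset\cM$.
Along a subsequence, $\bar U^n$ converges to a subspace $\bar U$ of the same dimension.
Dividing by $t_n$, we obtain
\begin{equation}\label{lim}
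B_y\cR\subset\cR\oplus\bar U,\qquad B_y\bar U\subset\cK .
\end{equation}

The space $\bar U^n$ is invariant under all $\bar W^n_y$.
So $\bar U$ is invariant under all $\bar W_y$, and by Step 1 it is a spectral subspace of $\bar W_0$.
For large $n$, $\bar U^n$ is therefore the corresponding spectral subspace of $\bar W^n_0$.
Since $\bar B_0=0$, we have $\bar W^n_0=\bar W_0+o(t_n)$, and hence $\bar U^n$ is within $o(t_n)$ of $\bar U$.
Its invariance under $\bar W^n_1=\bar W_1+t_n\bar B_1+o(t_n)$ now implies $\bar B_1\bar U\subset\bar U$.

The first inclusion in \eqref{lim} gives $\xi_1\in\bar U$.
Since $\bar B_1\xi_i=\xi_{i+1}$ for $i<\ell$, we get $\xi_\ell\in\bar U$.
However, $B_0\xi_\ell=\xi_*\notin\cK$, which contradicts the second inclusion.
So the distance is at least $ct$ for small $t>0$. \qed

\section{Proof of the upper bound in Theorem \ref{T3}}\label{A2}
We may take $\Theta$ to be the set on which all entries are at least a fixed positive number.
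By compactness and Lemma \ref{L3}, it suffices to prove the following statement.
If two positive curves $\vec W(t)$ and $\vec W'(t)$ have the same $p_{2d-1}$ up to $O(t^N)$ with $N=d^2b+1$,
then they can be changed by $O(t^{b+1})$ so that they become equivalent for every small $t$.

Fix a distribution $P$. Conjugating the first curve by $I+(P(t)-P)u$, and the second likewise,
we may assume that both have the stationary vector $P$.
These conjugations are undone at the end, which restores positivity.
Put $h:=d-1$, $D_y:=W_y(t)\oplus W'_y(t)$, $f_0:=(P,P)$ and $H:=\Ker u\oplus\Ker u$.

\medskip\noindent{\it Step 1:}\quad
Let $L\subset A^{2d}$ be spanned by all $D_wf_0$.
Lemma \ref{L2}, with $U_0=\bR f_0$ and $Y=\bR^{2d}$,
shows that the words of length at most $2d-1$ already span $L$.
So $(u,-u)L=0$, and $L=Af_0\oplus L'$ with $L'\subset H_A$.
Choose polynomial vectors $f_1,\ldots,f_{2h}$ in $H$, forming a basis at $t=0$, and integers
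\[
0=\lambda_0\le\lambda_1\le\cdots\le\lambda_{2h}\le\lambda_{2h+1}=N
\]
such that $L'=\sum_{i=1}^{2h}A\,t^{\lambda_i}f_i$. Put $f_{2h+1}:=(P,0)$.
Since $\sum_{n=0}^{2h}(1+\min(n,2h-n))=d^2$, there is an index $n$ with
\[
g:=\lambda_{n+1}-\lambda_n>(m+1)b,\qquad m:=\min(n,2h-n).
\]
Expand $D_yf_j$ in the basis $f_0,\ldots,f_{2h+1}$. The invariance of $L$ gives
\begin{equation}\label{app}
D_yf_j=\sum_{i=0}^nG_y(i,j)f_i+O(t^g)\qquad(0\le j\le n),
\end{equation}
where the $G_y(i,j)$ are the analytic coefficients of this expansion.
As $\sum_yD_y$ fixes $f_0$ and preserves $H$,
the matrix $\sum_yG_y$ is block diagonal, with the block $1$ at the index $0$.

\medskip\noindent{\it Step 2:}\quad
We change the basis $f_1,\ldots,f_n$ analytically, which preserves the form of \eqref{app}.
First, make it orthonormal.
Then diagonalize the Gram matrix of its first components by an analytic orthogonal matrix,
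as Rellich's theorem allows for an analytic symmetric matrix \cite[Chapter II, Section 6]{Ka}.
Now the first components are mutually orthogonal, and so are the second components. Thus
\[
f_i=(t^{\psi_i}e_i,\;t^{\psi'_i}e'_i),\qquad \min(\psi_i,\psi'_i)=0\qquad(0\le i\le n),
\]
where $e_0=e'_0=P$, and the exponent $\infty$ denotes a zero component.
The $e_i$ with $\psi_i<\infty$ are linearly independent at $t=0$.
Complete them to a basis by vectors of $\Ker u$, and do the same for the $e'_i$.

Among the indices $1,\ldots,n$, at most $h$ have finite $\psi_i$ and at most $h$ have finite $\psi'_i$.
So at most $m$ have both exponents finite.
In particular, at most $m$ of the $\psi_i$ are finite and positive.
Hence, there is $\Psi\in\{0,b,\ldots,mb\}$ such that no $\psi_i$ lies in $(\Psi,\Psi+b]$.
Put $J:=\{i:\psi_i>\Psi\}$, and define $\Psi'$ and $J'$ from the $\psi'_i$ in the same way.
The sets $J$ and $J'$ are disjoint and do not contain $0$.

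\medskip\noindent{\it Step 3:}\quad
The first component of \eqref{app} is
\begin{equation}\label{first}
t^{\psi_j}W_y(t)e_j=\sum_{i\notin J}G_y(i,j)t^{\psi_i}e_i+O(t^{\Psi+b+1}).
\end{equation}
For $j\in J$ the left side is $O(t^{\Psi+b+1})$.
So $G_y(i,j)=O(t^{b+1})$ when $j\in J$ and $i\notin J$.
The same estimate holds when $j\in J'$ and $i\notin J'$.
Let $\tilde G_y$ be obtained from $G_y$ by replacing all these entries by zero. Define
\[
\tilde W_ye_j:=t^{-\psi_j}\sum_{i\notin J}\tilde G_y(i,j)t^{\psi_i}e_i
\qquad(j\in\{0,\ldots,n\}\setminus J),
\]
and let $\tilde W_y$ agree with $W_y(t)$ on the other basis vectors.
For $j\notin J$ we have $\psi_j\le\Psi$,
and the $j$-th column of $G_y$ has been altered only if $j\in J'$, in which case $\psi_j=0$.
Therefore, \eqref{first} gives $\tilde W_y=W_y(t)+O(t^{b+1})$.
Since $\sum_y\tilde G_y$ has the same block form as $\sum_yG_y$,
the matrix $\sum_y\tilde W_y$ fixes $P$ and preserves $\Ker u$.
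Define $\tilde W'_y$ symmetrically.

Finally, obtain $\tilde f_i$ from $f_i$ by replacing the first component by zero if $i\in J$,
and the second component by zero if $i\in J'$. By construction,
\[
(\tilde W_y\oplus\tilde W'_y)\tilde f_j=\sum_{i=0}^n\tilde G_y(i,j)\tilde f_i .
\]
So the span of the $\tilde f_i$ is invariant, contains $(P,P)$, and is annihilated by $(u,-u)$.
Hence $u\tilde W_wP=u\tilde W'_wP$ for every word $w$. \qed

\end{document}
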